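# A NOTE ON THE BUDGET BALANCE FOR SELECTING A LARGE SUBSET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how a simulation budget should be divided between the top $m$ of $k$ designs and the rest when both subsets are large. Outputs are independent and normal, and allocations are static and based on the true parameters. The Bonferroni approximation and large deviations theory both balance the sums of $N_l^2/\sigma_l^2$ over the two subsets. We show that the exact probability of correct selection (PCS) leads to a different balance. Let $k\to\infty$ at a fixed PCS of at least 0.9, with the standard deviations and the distances of the means from an explicit separating value bounded away from zero and infinity. Then the exact optimum asymptotically balances the sums of $N_l^{3/2}/\sigma_l$ and agrees to first order with the OCBA-m rule at that separating value. In this regime the Bonferroni allocation can need up to twice the minimal budget, and the factor is sharp. We also determine the transition between the two balances, and give a convex allocation rule that is asymptotically optimal as PCS tends to one, uniformly over all $k$, $m$, means and variances.

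## 1 INTRODUCTION

We are concerned with identifying the $m$ best of $k$ simulated designs, and with the allocation of replications that reaches a given probability of correct selection (PCS) at the lowest cost. In optimal computing budget allocation (OCBA), the exact PCS is usually replaced by a lower bound, which is then optimized for fixed $k$ as the budget grows.

Two bounds have been used. Chen et al. (2008) compare every design with a separating value $c$ and obtain the OCBA-m rule. Gao and Chen (2015) compare the designs in pairs. Their main insight is that the two subsets should have equal sums of $N_l^2/\sigma_l^2$, where $N_l$ and $\sigma_l^2$ are the sample size and variance of design $l$. The means cancel from this balance. They find OCBA-m less efficient in experiments with ten designs, and name the choice of $c$ as a possible reason. The same balance is necessary for maximizing the large deviations rate of Glynn and Juneja (2004). Zhang et al. (2023) and You et al. (2023) show that the conditions of Gao and Chen are incomplete, and the latter give necessary and sufficient ones. These results keep $k$ fixed.

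Subset selection is largely motivated by population-based search, in which a fraction of a large population is kept as an elite set. Both $m$ and $k-m$ are then large, while the required PCS is moderate. Work beyond the fixed-$k$ limit has addressed other cases. Bechhofer et al. (1991) optimize the exact worst-case PCS for $m=1$, and Cao et al. (2023) treat the Bonferroni bound at finite budgets for $m=1$. Li et al. (2024) analyze adaptive procedures with $k\to\infty$ and $m$ bounded. This leaves a basic question: what balance does the exact PCS impose between two large subsets?

We answer it for independent normal outputs, static allocations and an error target $\varepsilon\le1/10$. For the regular problems defined in Section 2 and fixed $\varepsilon$, the means still cancel, but the exponent is $3/2$ instead of $2$. OCBA-m with an explicit $c$ is then asymptotically optimal, and the pairwise allocation can waste nearly half of its budget. The transition to the familiar balance is governed by $\log(1/\varepsilon)/\log k$. Without any regularity assumption, we also give one convex rule that is asymptotically optimal uniformly over all problems.

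Two ideas are borrowed. The margins needed by two large groups of normal variables add as standard deviations, a fact known from exact recovery in the Gaussian sequence model with a common noise level (Butucea et al. 2018). Splitting an error probability in proportion to sampling cost underlies the gap entropy of Chen et al. (2017).

Section 2 states the problem. Section 3 derives and analyzes the optimal allocation. Section 4 gives numerical examples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

Smaller means are better. The notation is as follows:

- $S_o$, $S_n$: the top $m$ designs and the other $k-m$ designs, with $1\le m<k$;
- $i$, $j$, $l$: a design in $S_o$, a design in $S_n$, and any design;
- $J_l$, $\sigma_l^2$: mean and (positive) variance of design $l$;
- $N_l$, $T$, $\alpha_l$: sample size, total budget, and proportion $N_l/T$;
- $\bar J_l$, $s_l$: sample mean and its standard error $\sigma_l/\sqrt{N_l}$;
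- $\delta_{ij}=J_j-J_i$;
- $\varepsilon\in(0,1/10]$: target probability of false selection, and $L=\log(1/\varepsilon)$;
- $\phi$, $Q$: standard normal density and upper tail.

We assume $\delta_{ij}>0$, but allow ties within a subset. The $N_l$ are positive real numbers that are fixed before sampling and may depend on the true parameters. The $\bar J_l$ are independent and normal.

With $M=\max_i\bar J_i$ and $M'=\min_j\bar J_j$, the probability of false selection is $PFS=1-PCS=P(M\ge M')$. It decreases when all $N_l$ are multiplied by a common factor greater than one. The exact problem is

$$T^*=\min\Big\{\sum_lN_l:\ PFS\le\varepsilon\Big\}.\tag{1}$$

The minimum is attained, because $PFS\ge Q(\delta_{ij}/s_l)$ for $l\in\{i,j\}$ keeps each $N_l$ away from zero. We write $N^*$ for any minimizer and $\alpha^*$ for its proportions. It maximizes PCS among allocations with total $T^*$. We compare it with three existing allocations.

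The *Bonferroni allocation* minimizes, for a given $T$, the right side of

$$PFS\le\sum_i\sum_jQ\Big(\delta_{ij}\big/\sqrt{s_i^2+s_j^2}\Big).\tag{2}$$

Each term is $Q(\sqrt z)$, which is decreasing and strictly convex in $z$. Here $z$ is concave in $(N_i,N_j)$, strictly so except along rays. Moving a small fraction $x$ of the budget to equal allocation improves a term with $z=0$ by order $\sqrt x$ and worsens the others by $O(x)$. The minimizer is therefore positive and unique. The derivation in Gao and Chen (2015) shows that at every budget it satisfies

$$\sum_i\frac{N_i^2}{\sigma_i^2}=\sum_j\frac{N_j^2}{\sigma_j^2}.\tag{3}$$

Let $T_B$ be the infimum of the budgets at which its true PFS is at most $\varepsilon$.

The *rate-optimal allocation* maximizes $\min_{i,j}I_{ij}$, where $I_{ij}=\delta_{ij}^2/(\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j)$. Equivalently, $\alpha_l\propto\sigma_l^2/(t_l^R)^2$, where $t^R>0$ solves

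$$V=\min\Big\{\sum_l\sigma_l^2/t_l^2:\ t_i^2+t_j^2\le\delta_{ij}^2\ \text{ for all } i,j\Big\}.\tag{4}$$

It also satisfies (3). Let $T_R$ be the smallest budget at which its PFS is at most $\varepsilon$.

The *OCBA-m allocation* has $\alpha_l\propto\sigma_l^2/(J_l-c)^2$ for some $c\in(\max_iJ_i,\min_jJ_j)$. On this interval $H(c)=\sum_l\sigma_l^2/(J_l-c)^2$ has a unique minimizer $c^*$. With $d_l=|J_l-c^*|$, it is characterized by

$$\sum_i\sigma_i^2/d_i^3=\sum_j\sigma_j^2/d_j^3.\tag{5}$$

A sequence of problems with $k\to\infty$ is *regular* if all $\sigma_l$ and $d_l$ lie in $[1/B,B]$ for a constant $B\ge1$. By (5), both $m$ and $k-m$ are then of order $k$. An example is a *replicated problem*, in which each design of a fixed problem is replaced by a group of $n$ independent copies and $n\to\infty$.

## 3 BUDGET ALLOCATION FOR LARGE SUBSETS

We first bound the exact PFS from both sides. We then obtain the optimal allocation for regular problems, extend it to a rule for all problems, and determine the cost of using (2).

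### 3.1 Bounds on the Probability of False Selection

For $z,h\ge0$ and $\eta\in(0,1]$,

$$Q\big(\sqrt{z^2+2h}\big)\le e^{-h}Q(z),\qquad Q(z)\ge\frac{\phi(z)}{1+z}\ge\frac\eta6e^{-(1+\eta)z^2/2}.\tag{6}$$

The first inequality holds because $e^{z^2/2}Q(z)$ is decreasing. The second follows from Birnbaum (1942), and the third from $\sqrt\eta(1+z)\le2e^{\eta z^2/2}$. For $h_l\ge0$, define

$$G_{ij}=\max_{0\le u\le L}\Big\{s_i\sqrt{2(h_i+u)}+s_j\sqrt{2(h_j+L-u)}\Big\}.\tag{7}$$

**Lemma 1** If $\sum_le^{-h_l}\le1$ and $G_{ij}\le\delta_{ij}$ for all $i,j$, then $PFS\le\varepsilon$.

*Proof.* Let $Z_i=(\bar J_i-J_i)/s_i$ and $Z_j=(J_j-\bar J_j)/s_j$. Put $E_o=\max_i((Z_i^+)^2/2-h_i)^+$, and define $E_n$ likewise. By (6), for $u\ge0$,

$$P(E_o>u)\le\sum_iQ\big(\sqrt{2h_i+2u}\big)\le Q(\sqrt{2u}).$$

Thus the independent variables $E_o$ and $E_n$ are each stochastically smaller than $\chi_1^2/2$, and $P(E_o+E_n\ge L)\le P(\chi_2^2/2\ge L)=\varepsilon$.

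If $E_o+E_n<L$, choose $u\in(E_o,L-E_n)$. Then $Z_i<\sqrt{2(h_i+u)}$ and $Z_j<\sqrt{2(h_j+L-u)}$. Hence $\bar J_i-\bar J_j<G_{ij}-\delta_{ij}\le0$ for every pair. □

The next lemma is an approximate converse. For $u\in[0,L]$, write $u_l=u$ on $S_o$ and $u_l=L-u$ on $S_n$.

**Lemma 2** Suppose $PFS\le\varepsilon$. There are weights $w_l>0$ summing to one with the following property. For every $u\in[0,L]$ there is $c\in(\max_iJ_i,\min_jJ_j)$ such that $z_l=|c-J_l|/s_l$ satisfies, for all $l$ and all $\eta\in(0,1]$,

$$z_l\ge\frac14,\qquad(1+\eta)\frac{z_l^2}2\ge\log\frac1{w_l}+u_l-\log\frac{100L}\eta.\tag{8}$$

*Proof.* Take $n=\lceil L\rceil$ equally spaced points $u^1,\dots,u^n$ from $1$ to $L-1$. Every $u\in[0,L]$ is within distance one of some $u^r$. Choose $c_r$ with $P(M>c_r)=e^{-u^r}$. By independence, $P(M>c_r)P(M'<c_r)\le\varepsilon$, so $P(M'<c_r)\le e^{-(L-u^r)}$.

Both probabilities are at most $e^{-1}<Q(1/4)$. Therefore $c_r$ lies between the two sets of means, and $z_l^r=|c_r-J_l|/s_l\ge1/4$. Moreover, $P(M\le c_r)\le\exp(-\sum_iQ(z_i^r))$, and $-\log(1-p)\le2p$ for $p\le e^{-1}$. This and the same argument for $M'$ give

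$$\sum_iQ(z_i^r)\le2e^{-u^r},\qquad\sum_jQ(z_j^r)\le2e^{-(L-u^r)}.$$

The numbers $(4n)^{-1}\sum_re^{u_l^r}Q(z_l^r)$ consequently sum to at most one. Increase them to weights $w_l$ summing to one. Given $u$, take $c=c_r$ with $|u^r-u|\le1$. Then

$$Q(z_l)\le4en\,w_le^{-u_l}\le16L\,w_le^{-u_l},$$

and (8) follows from (6). □

### 3.2 Asymptotic Optimality Conditions

For $\theta\ge0$ and $a,b\ge0$, let

$$\|(a,b)\|_\theta=\max_{0\le u\le\theta}\big\{a\sqrt{1+u}+b\sqrt{1+\theta-u}\big\},\tag{9}$$

and consider the convex problem

$$W_\theta=\min\Big\{\sum_l\sigma_l^2/t_l^2:\ t>0,\ \|(t_i,t_j)\|_\theta\le\delta_{ij}\ \text{ for all } i,j\Big\}.\tag{10}$$

Its solution $t^\circ$ is unique by strict convexity. Put $N_l^\circ=2\sigma_l^2\log k/(t_l^\circ)^2$ and $T^\circ=\sum_lN_l^\circ=2W_\theta\log k$.

**Theorem 3** Consider a regular sequence with $L/\log k\to\theta\in[0,\infty)$.

(a) $T^*/T^\circ\to1$, and $(1+o(1))N^\circ$ has $PFS\le\varepsilon$.

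(b) $\sum_l|N_l^*-N_l^\circ|=o(T^\circ)$.

(c) Suppose $\theta=0$, as is the case for fixed $\varepsilon$. Then $N_l^\circ=2\sigma_l^2\log k/d_l^2$, which is the OCBA-m allocation with $c=c^*$. Moreover, $\max_lN_l^*=O(\log k)$ and

$$\sum_i\frac{(N_i^*)^{3/2}}{\sigma_i}=(1+o(1))\sum_j\frac{(N_j^*)^{3/2}}{\sigma_j}.\tag{11}$$

*Proof.* (a) Feasibility in (10) forces $t_l\le2B$, and $t_l=d_l/\sqrt{1+\theta}$ is feasible. Thus $W_\theta$ is of order $k$.

Let $\theta_k=L/\log k$. With $h_l=\log k$ we have $G_{ij}=\sqrt{2\log k}\,\|(s_i,s_j)\|_{\theta_k}$. Also $\|\cdot\|_{\theta_k}^2\le(1+|\theta_k-\theta|)\|\cdot\|_\theta^2$. By Lemma 1, the allocation $(1+|\theta_k-\theta|)N^\circ$ has $PFS\le\varepsilon$.

For the lower bound, take any allocation with $PFS\le\varepsilon$ and put $t_l=s_l\sqrt{2\log k}$. Fix $\eta\in(0,1/4)$. Call design $l$ *ordinary* if its weight in Lemma 2 is at most $k^{\eta-1}$. At most $k^{1-\eta}$ designs are not ordinary.

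Given $u\in[0,\theta]$, apply Lemma 2 at $uL/\theta$, or at $0$ if $\theta=0$. The last term of (8) is $o(\log k)$, and $(1-2\eta)/(1+\eta)\ge(1-2\eta)^2$. So for large $k$, uniformly in $u$ and in the allocation, we obtain a value $c$ between the two sets of means with

$$(1-2\eta)\,t_i\sqrt{1+u}\le c-J_i,\qquad(1-2\eta)\,t_j\sqrt{1+\theta-u}\le J_j-c\tag{12}$$

for all ordinary $i$ and $j$.

Apply this to $N^*$. Set $\tilde t_l=(1-\eta)(1-2\eta)t_l$ for ordinary designs, and $\tilde t_l=\eta/(B\sqrt{1+\theta})$ for the others. In the expression maximized in (9), the ordinary members of a pair together contribute at most $(1-\eta)\delta_{ij}$. Each other member contributes at most $\eta/B\le\eta\delta_{ij}/2$. Hence $\tilde t$ is feasible for (10), and $\tilde N_l=2\sigma_l^2\log k/\tilde t_l^{\,2}$ satisfies

$$T^\circ\le\sum_l\tilde N_l\le(1-3\eta)^{-2}T^*+o(T^\circ).$$

Letting $\eta\to0$ proves (a).

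(b) Optimality of $t^\circ$ on a convex set gives $\sum_lN_l^\circ(\tilde t_l/t_l^\circ-1)\le0$. With $\psi(x)=x-3+2x^{-1/2}$, it follows that

$$\sum_lN_l^\circ\,\psi(\tilde N_l/N_l^\circ)\le\sum_l\tilde N_l-T^\circ\le(O(\eta)+o(1))T^\circ.$$

The function $\psi$ is positive except at $1$, diverges at $0$, and grows linearly at infinity. For each $\zeta>0$ there is therefore a constant $C_\zeta$ with $|x-1|\le\zeta+C_\zeta\psi(x)$. Thus

$$\sum_l|\tilde N_l-N_l^\circ|\le\big(\zeta+C_\zeta(O(\eta)+o(1))\big)T^\circ.$$

By (a) and the definition of $\tilde t$,

$$\sum_l|\tilde N_l-N_l^*|=T^*-\sum_l\tilde N_l+2\sum_l(\tilde N_l-N_l^*)^+\le(O(\eta)+o(1))T^\circ.$$

Let $k\to\infty$, then $\eta\to0$, and then $\zeta\to0$.

(c) For $\theta=0$, the constraints of (10) say that $\max_i(J_i+t_i)\le\min_j(J_j-t_j)$. Hence $t_l^\circ=d_l$. By (5), $N^\circ$ satisfies (11) exactly, with both sides of order $k\log^{3/2}k$. In view of (b), it remains to prove $\max_lN_l^*=O(\log k)$. We treat $S_o$; the argument for $S_n$ is symmetric.

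Put $b=1/(2B)$ and $a=1/(2B^2)$. By (b), all but $o(k)$ designs have $1/2\le N_l^*/N_l^\circ\le1+a$. For these designs,

$$\frac{(d_l-b)^2}{2s_l^2}\le(1-a)^2(1+a)\log k\le(1-a)\log k.$$

By (6), each such design in $S_o$ has its sample mean above $c^*-b$ with probability at least $k^{a-1-o(1)}$, and there are of order $k$ of them. The same holds in $S_n$ with sample means below $c^*+b$. Let $M_{-i}$ be the largest sample mean in $S_o\setminus\{i\}$. By independence, for large $k$ and every $i$,

$$P(M_{-i}\le c^*-b)+P(M'\ge c^*+b)\le2e^{-k^{a/2}}.$$

The event $\Omega_i=\{c^*-b<M_{-i}<M'<c^*+b\}$ thus has probability at least $1/2$.

Let $Y_i=(M'-J_i)/s_i$, so that $PCS=E[\mathbf 1\{M_{-i}<M'\}(1-Q(Y_i))]$. At $N^*$, all derivatives $\partial PCS/\partial N_l$ equal one multiplier $\lambda$. Since $y\phi(y)$ is bounded, differentiation gives

$$2\lambda N_i^*=E[\mathbf 1\{M_{-i}<M'\}Y_i\phi(Y_i)]=E[\mathbf 1_{\Omega_i}Y_i\phi(Y_i)]+O\big(e^{-k^{a/2}}\big).\tag{13}$$

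On $\Omega_i$ we have $a\sqrt{N_i^*}\le Y_i\le\sqrt{N_i^*}/a$. Applying (13) to a design with $N_i^*$ of order $\log k$ shows that $\lambda\ge k^{-C_1}$ for a constant $C_1$. If some $N_i^*$ exceeded $C_2\log k$ for a sufficiently large constant $C_2$, the right side of (13) would be at most $k^{-C_1-1}$. This would force $N_i^*<1$, a contradiction. □

### 3.3 Analysis of the Optimality Conditions

When a pair is compared in isolation, the two variances add, and this produces (3). In a large subset, some design is almost certain to deviate by about $s_l\sqrt{2\log k}$. At a moderate PCS both subsets deviate in this way, so the standard errors add, and this produces (11). The parameter $\theta$ measures the additional deviation that must be guarded against, and $u$ in (9) divides it between the subsets.

To compare (10) with (4), take $u=xa^2/(a^2+b^2)$ and expand the square. For $h,h',x\ge0$ this gives

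$$\max_{0\le u\le x}\big(a\sqrt{h+u}+b\sqrt{h'+x-u}\big)^2\ge a^2h+b^2h'+(a^2+b^2)x.\tag{14}$$

Together with the Cauchy–Schwarz inequality, it yields

$$(1+\theta)(a^2+b^2)\le\|(a,b)\|_\theta^2\le(2+\theta)(a^2+b^2),\qquad(1+\theta)V\le W_\theta\le(2+\theta)V.\tag{15}$$

**Corollary 4** Assume the setting of Theorem 3.

(a) If $(t_i^R/t_j^R)^2\in[1/(1+\theta),1+\theta]$ for every binding constraint of (4), then $N^\circ$ has the rate-optimal proportions.

(b) Suppose the variances are equal, the means are constant on each subset, and $r=(k-m)/m\ge1$ is fixed. Under $N^*$, the average sample size in $S_o$ divided by that in $S_n$ converges to

$$\max\Big\{r^{1/2},\ \Big(\frac{r^2}{1+\theta}\Big)^{1/3}\Big\}.$$

This equals the value $r^{1/2}$ prescribed by (3) if and only if $\theta\ge\sqrt r-1$.

*Proof.* (a) By (15), $t^R/\sqrt{2+\theta}$ is feasible for (10). For a binding pair, the hypothesis provides $u\in[0,\theta]$ with

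$$(\sqrt{1+u},\sqrt{1+\theta-u})=\sqrt{2+\theta}\,(t_i^R,t_j^R)/\delta_{ij}.$$

So if $t$ is feasible for (10), then $\sqrt{2+\theta}\,t$ satisfies the linearizations at $t^R$ of all binding constraints of (4). The Karush–Kuhn–Tucker conditions of (4) and convexity give $\sum_l\sigma_l^2/t_l^2\ge(2+\theta)V$. This value is attained by $t^R/\sqrt{2+\theta}$.

(b) By uniqueness, $t^\circ$ equals some $a$ on $S_o$ and some $b$ on $S_n$. If $\sqrt r\le1+\theta$, part (a) gives $b^2/a^2=\sqrt r$. Otherwise, minimize $a^{-2}+rb^{-2}$ under only the constraint with $u=0$, namely $a+b\sqrt{1+\theta}\le\delta_{ij}$. The solution has $b^2/a^2=(r^2/(1+\theta))^{1/3}>1+\theta$. At this ratio the concave expression in (9) is maximized at $u=0$, so the solution is feasible for (10) and hence optimal. Now apply Theorem 3(b). □

For example, let the elite set be 10% of the population, so that $r=9$. Condition (3) gives it 25% of the budget. At a fixed PCS, the exact optimum gives it 32.5% in the limit. The 25% share becomes correct only when $\varepsilon\le k^{-2+o(1)}$.

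We will also use the following consequence of Lemma 1 and (12). In a replicated problem, let the proportions be constant on each group. Every group contains an ordinary design, so the smallest budget with $PFS\le\varepsilon$ is

$$(1+o(1))\,2\log k\ \max_{i,j}\ \delta_{ij}^{-2}\,\big\|(\sigma_i/\sqrt{\alpha_i},\ \sigma_j/\sqrt{\alpha_j})\big\|_\theta^2,\tag{16}$$

uniformly over such proportions.

### 3.4 An Allocation Procedure for Problems of Any Size

Without regularity, the common term $\log k$ must be replaced by one specific to each design. It turns out that the design's own budget share suffices. Let $h_l=\log(2/\alpha_l)$ and

$$R(\alpha)=\max_{i,j}\ \max_{0\le u\le L}\ \frac1{\delta_{ij}}\left\{\sigma_i\sqrt{\frac{2(h_i+u)}{\alpha_i}}+\sigma_j\sqrt{\frac{2(h_j+L-u)}{\alpha_j}}\right\}.\tag{17}$$

**Allocation Procedure**

1. Specify $\varepsilon$ and set $L=\log(1/\varepsilon)$.
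2. Minimize $R(\alpha)$ over positive proportions summing to one. For each pair, the maximizing $u$ is the projection onto $[0,L]$ of $(v_i(h_j+L)-v_jh_i)/(v_i+v_j)$, where $v_l=\sigma_l^2/\alpha_l$.
3. With $\hat\alpha$ the minimizer, set $\hat T=R(\hat\alpha)^2$ and $N_l=\hat T\hat\alpha_l$.

**Theorem 5** The function $R$ is convex, and the procedure has $PFS\le\varepsilon$. There is a universal constant $C$ such that, for all $k$, $m$, means, variances and $\varepsilon\le1/10$,

$$T^*\le\hat T\le\Big(1+C\frac{\log\Lambda}\Lambda\Big)T^*,\qquad\Lambda=L+\log\frac1{\max_l\alpha_l^*}.$$

The procedure is thus asymptotically optimal whenever the error target or the largest optimal proportion tends to zero.

*Proof.* With $q=u+\log(2/x)\ge\log2$, the second derivative of $\sqrt{q/x}$ in $x$ is $\frac14x^{-5/2}q^{-3/2}(3q^2+4q-1)>0$. Hence $R$ is convex. It diverges at the boundary of the simplex, so its minimum is attained. Lemma 1 gives $PFS\le\varepsilon$, and therefore $T^*\le\hat T$.

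For the upper bound, apply Lemma 2 to $N^*$ with $\eta=1/\Lambda$. Let $\tilde N_l=N_l^*+\eta T^*w_l$. Its total is $(1+\eta)T^*$, and its proportions satisfy $\tilde\alpha_l\ge\eta w_l/2$. Put $h_l=\log(2/\tilde\alpha_l)$ and $K=\log(400\Lambda^3)$. For the value $c$ that Lemma 2 associates with $u$, (8) shows that $g_l=(c-J_l)^2\tilde N_l/(2\sigma_l^2)$ satisfies

$$(1+\eta)g_l\ge h_l+u_l-K,\qquad g_l\ge\frac1{32}\Big(1+\frac{\eta w_l}{\alpha_l^*}\Big).\tag{18}$$

It suffices to find $\kappa=1+O(\log\Lambda/\Lambda)$ such that, for every $u$, some $c$ between the two sets of means gives $\kappa g_l\ge h_l+u_l$ for all $l$. Indeed, adding the resulting lower bounds on $c-J_i$ and $J_j-c$ gives $R(\tilde\alpha)^2\le\kappa(1+\eta)T^*$.

For bounded $\Lambda$, (18) permits $\kappa=2+32K$, which is absorbed into $C$. We may therefore assume $K\le\Lambda/16$ and $e^{\Lambda/4}\ge2\Lambda^2$.

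Suppose first that $L<\Lambda/2$, so that every $\alpha_l^*\le e^{-\Lambda/2}$. If $w_l\ge e^{-\Lambda/4}$, the second inequality in (18) gives $g_l\ge\Lambda/16$. If $w_l<e^{-\Lambda/4}$, then (8) gives $2g_l\ge\Lambda/4-K$, and again $g_l\ge\Lambda/16$. Thus $\kappa=1+\eta+16K/\Lambda$ works.

Suppose next that $L\ge\Lambda/2$. By symmetry, let $u\ge L/2\ge\Lambda/4$, and use the value $c$ associated with $u-K$. Then

$$(1+\eta)g_j\ge h_j+L-u,\qquad(1+\eta)g_i\ge h_i+u-2K\ge(1-8K/\Lambda)(h_i+u).$$

Thus $\kappa=(1+\eta)/(1-8K/\Lambda)$ works. □

### 3.5 Cost of the Pairwise Approximation

The quantities $T_B$ and $T_R$ are defined through the true PFS. The loss measured below is therefore due to misallocation, and it remains even if the budget is calibrated exactly.

**Theorem 6**

(a) Let $\mu=\min(m,k-m)$. For every problem with a common variance,

$$\frac{T_B}{T^*}\le\Big(1+\frac{\log\mu}{\log\mu+L}\Big)\Big(1+C\frac{\log\Lambda}\Lambda\Big).$$

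(b) For every regular sequence with $L/\log k\to\theta\in[0,\infty)$, the upper limits of $T_B/T^*$ and $T_R/T^*$ are at most $(2+\theta)/(1+\theta)$.

(c) Suppose $L/\log k\to\theta\in[0,\infty)$, and let $\rho<(2+\theta)/(1+\theta)$. There is a replicated problem with a common variance in which both ratios eventually exceed $\rho$. In particular, the first factor in (a) cannot be improved in this limit.

*Proof.* (a) Under the allocation of Section 3.4 we have $G_{ij}\le\delta_{ij}$, so (14) gives

$$\frac{\delta_{ij}^2}{2(s_i^2+s_j^2)}\ge L+\frac{s_i^2h_i+s_j^2h_j}{s_i^2+s_j^2}.$$

With a common variance, $s_i^2/s_j^2=e^{h_i-h_j}$. Writing $x=|h_i-h_j|$, the weighted average on the right equals

$$\max(h_i,h_j)-\frac x{1+e^x}\ge\max(h_i,h_j)-\log2=\log\frac1{\min(\hat\alpha_i,\hat\alpha_j)}.$$

Multiply this allocation by $1+\gamma$, where $\gamma=\log\mu/(\log\mu+L)$. By symmetry, assume $\mu=m$. The right side of (2) is then at most

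$$\sum_{i,j}\big(\varepsilon\min(\hat\alpha_i,\hat\alpha_j)\big)^{1+\gamma}\le\varepsilon^{1+\gamma}\sum_i\hat\alpha_i^\gamma\sum_j\hat\alpha_j\le\varepsilon^{1+\gamma}\mu^{1-\gamma}=\varepsilon.$$

The Bonferroni allocation with the same budget makes this sum no larger. Hence $T_B\le(1+\gamma)\hat T$, and Theorem 5 applies.

(b) The rate-optimal allocation with budget $2(2\log k+L)V$ makes every term of (2) at most $\varepsilon/k^2$. This budget therefore bounds both $T_R$ and $T_B$. By Theorem 3 and (15), $T^*\ge(1-o(1))\,2(1+\theta)V\log k$.

(c) Fix an integer $D\ge2$ and take unit variances. Let $S_o$ consist of $n$ designs with mean $0$. Let $S_n$ consist of $n$ designs with mean $1$ and $nD^3$ designs with mean $D$.

In (4), the squared entries of $t^R$ on these three groups are $x$, $1-x$ and $D^2-x$, where $x\in(0,1)$ is the unique solution of

$$\frac1{x^2}=\frac1{(1-x)^2}+\frac{D^3}{(D^2-x)^2}.\tag{19}$$

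Thus $V=nv_D$ with $v_D=1/x+1/(1-x)+D^3/(D^2-x)$. As $D\to\infty$, we have $x\to1/2$ and $v_D/D\to1$. Applying (16) to the pair of groups with means $0$ and $1$ gives

$$T_R\ge(1-o(1))\,2nv_D\log k\ \big\|(\sqrt x,\sqrt{1-x})\big\|_\theta^2.\tag{20}$$

We claim that (20) also holds for $T_B$. By uniqueness, the Bonferroni allocation is constant on each group. Denote its group shares by $p,q,q'$, and let $\tau=T/n$. The shares minimize

$$Q(\sqrt{\tau I})+D^3Q(\sqrt{\tau I'}),\qquad I=\frac1{1/p+1/q},\quad I'=\frac{D^2}{1/p+D^3/q'}.$$

By (6), $\tau^{-1}$ times the logarithm of this sum converges to $-\min(I,I')/2$ as $\tau\to\infty$, uniformly on the simplex. The shares therefore converge to the unique rate-optimal ones. Any budget with $PFS\le\varepsilon$ is at least $T^*$, which is of order $k\log k$, so $\tau\to\infty$ for such budgets. The claim follows from (16).

Finally, $t_l=|J_l-1/2|/\sqrt{1+\theta}$ is feasible for (10). By Theorem 3,

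$$T^*\le(1+o(1))\,2n(1+\theta)\log k\,\Big(8+\frac{D^3}{(D-1/2)^2}\Big).$$

The squared norm in (20) tends to $2+\theta$ as $D\to\infty$. Taking $D$ large completes the proof. □

Part (a) shows that, under a common variance, the loss is specific to subset selection. For $m=1$ the first factor equals one for every $k$, whereas it approaches two when both subsets grow at a fixed PCS.

The loss in (c) is also distinct from the known incompleteness of the conditions of Gao and Chen (2015). Besides (3), those conditions require $\min_jI_{ij}$ to be the same for all $i$, and $\min_iI_{ij}$ to be the same for all $j$. In the example they force constant proportions on each group and reduce to (19). Their only solution is thus the rate-optimal allocation.

## 4 NUMERICAL EXAMPLES

We evaluate the limiting budgets on two replicated problems with a common variance $\sigma^2$. The figures come from the formulas above and are not simulation estimates.

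- *Example 1*: $n$ copies of the first example of Gao and Chen (2015), which has means $1,\dots,10$ and selects the best three.
- *Example 2*: the problem in the proof of Theorem 6(c), with $D=20$.

For fixed $k$ and $\varepsilon\to0$, proportions $\alpha$ need a budget asymptotic to $2L/\min_{i,j}I_{ij}$. For fixed $\varepsilon$ and $k\to\infty$, we use (16) with $\theta=0$.

Table 1: Limiting budgets of the two allocations.

| Example | Limit | Unit | Rate-optimal | OCBA-m with $c^*$ |
|---|---|---|---|---|
| 1 | $\varepsilon\to0$ | $2n\sigma^2L$ | 4.96 | 8.15 |
| 1 | $k\to\infty$ | $2n\sigma^2\log k$ | 9.92 | 9.40 |
| 2 | $\varepsilon\to0$ | $2n\sigma^2L$ | 24.02 | 27.64 |
| 2 | $k\to\infty$ | $2n\sigma^2\log k$ | 48.05 | 29.03 |

The two rules exchange places between the limits. For fixed $k$, the rate-optimal allocation is better, in agreement with earlier experiments. For large $k$, it needs about 6% more replications than OCBA-m in Example 1 and about 66% more in Example 2. In the second example, the two neighboring groups have similar standard errors, whose sum is nearly $\sqrt2$ times the standard error of their difference. The pairwise rule undersamples these groups relative to the distant one, and the whole budget must be raised to compensate.

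## 5 CONCLUSIONS

We have determined the first-order optimal static allocation for selecting a large subset in regular normal problems. At a fixed PCS, the two subsets balance $N_l^{3/2}/\sigma_l$, and OCBA-m with the separating value (5) is asymptotically optimal. The pairwise allocations lose a factor of at most $(2+\theta)/(1+\theta)$, where $\theta=\lim\log(1/\varepsilon)/\log k$, and this bound is sharp. The convex rule (17) covers both regimes and needs no regularity assumption.

The results are asymptotic, and the error term of Theorem 5 decays slowly with $k$. They also concern allocations computed from the true parameters. Sequential procedures that estimate an optimal static allocation need not inherit its PFS (Li and Wan 2026), and we prove nothing about such procedures here. Whether a three-halves balance is also appropriate for adaptive sampling in large populations remains open.

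## REFERENCES

Bechhofer, R. E., A. J. Hayter, and A. C. Tamhane. 1991. "Designing experiments for selecting the largest normal mean when the variances are known and unequal: Optimal sample size allocation". *Journal of Statistical Planning and Inference* 28:271–289.

Birnbaum, Z. W. 1942. "An inequality for Mill's ratio". *Annals of Mathematical Statistics* 13:245–246.

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov. 2018. "Variable selection with Hamming loss". *Annals of Statistics* 46 (5): 1837–1875.

Cao, Z., H. Wang, E. P. Chew, H. Li, and K. C. Tan. 2023. "A budget-adaptive allocation rule for optimal computing budget allocation". arXiv:2304.02377.

Chen, C. H., D. He, M. Fu, and L. H. Lee. 2008. "Efficient simulation budget allocation for selecting an optimal subset". *INFORMS Journal on Computing* 20 (4): 579–595.

Chen, L., J. Li, and M. Qiao. 2017. "Towards instance optimal bounds for best arm identification". In *Proceedings of the 2017 Conference on Learning Theory*.

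Gao, S., and W. Chen. 2015. "A note on the subset selection for simulation optimization". In *Proceedings of the 2015 Winter Simulation Conference*.

Glynn, P., and S. Juneja. 2004. "A large deviations perspective on ordinal optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Li, Z., W. Fan, and L. J. Hong. 2024. "Efficient budget allocation for large-scale LLM-enabled virtual screening". arXiv:2408.09537.

Li, Z., and Y. Wan. 2026. "Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations". arXiv:2611.41669.

You, W., C. Qin, Z. Wang, and S. Yang. 2023. "Information-directed selection for top-two algorithms". In *Proceedings of the 2023 Conference on Learning Theory*. arXiv:2205.12086.

Zhang, G., Y. Peng, J. Zhang, and E. Zhou. 2023. "Asymptotically optimal sampling policy for selecting top-m alternatives". *INFORMS Journal on Computing*. arXiv:2111.15172.
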